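# A threshold for delay-free preconditioning of the conjugate gradient method

Claude

*Autonomous unpublished manuscript*

For a linear-quadratic control problem with delay $h$ and horizon $T>h$, we ask how much the Conjugate Gradient Method can be accelerated by a preconditioner which is a finite-dimensional system without delay. Let $J=\lceil T/h\rceil$, and let $Q_n$ be the error in the cost after $n$ steps. For scalar control and generic data, if the preconditioned Hessian is the identity plus a compact operator, the best estimate valid for all starting points is $\sqrt[n]{Q_n}=O(n^{-6})$. If it is an algebraic operator of degree less than $J$ plus a compact one, the supremum of the attainable exponents is exactly $2J+2$. With degree $J$, arbitrarily large exponents are attainable, for all data.

Fortuna [1] proved that the Conjugate Gradient Method (CGM) converges superlinearly when the Hessian is $A_1+A_2$, with $A_1$ algebraic and $A_2$ compact. His application was to control problems with delay, on which, he noted, iterative methods tend to be slower. In his Remark 2 he proposed preconditioning with $A_1^{-1}$, which lowers the degree of the algebraic part to one. Later work [2–4] bounds the error from above through the eigenvalues of the compact part. For the delay problem with Fortuna's preconditioner, bounds of this kind give $\sqrt[n]{Q_n}=O(n^{-4})$.

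A natural way to go further is to precondition with a finite-dimensional model, obtained for instance by dropping the delay or by Padé approximation. The closest limitation known to us is due to Glover, Lam and Partington [5]: systems of dimension $d$ approximate a delay system in norm only at a rate algebraic in $d$. This does not limit CGM, which needs only a clustered spectrum.

We prove lower bounds for CGM over all such preconditioners, and construct examples that meet them. It turns out that lowering the degree to one imposes a barrier, and that raising it to $J$ removes the barrier.

**Problem.** Consider the process

$$\dot x(t)=Dx(t)+Ex(t-h)+Fu(t),\qquad x(t)=\varphi(t)\ \text{ for } t\in[-h,0],\tag{1}$$

and the functional

$$Q(u)=\frac12\int_0^T[(x,Nx)+(u,Ru)]\,dt,\qquad u\in H=L^2(0,T;\mathbb R^q).\tag{2}$$

The matrices are constant, $N\ge0$ and $R>0$ are symmetric, and $0<h<T$. Let $Lu$ be the solution of (1) for $\varphi=0$, so that the Hessian is $A=R+L^*NL$. Write $\hat u$ for the minimizer, $Q_n=Q(u_n)-Q(\hat u)$, and $\|v\|_A^2=\langle v,Av\rangle$.

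A preconditioner is a bounded, selfadjoint, positive and invertible operator $B$. The algorithm makes exact line searches along the $A$-conjugate directions $v_i=Bg_i+\alpha_{i-1}v_{i-1}$, where $g_i$ is the gradient at $u_i$ and $v_0=Bg_0$. As is well known,

$$u_n-u_0\in\operatorname{lin}\{(BA)^jBg_0:0\le j<n\},\qquad 2Q_n=\min_{\deg P\le n,\ P(0)=1}\|P(BA)(u_0-\hat u)\|_A^2 .\tag{3}$$

The operator $BA$ is selfadjoint for $\|\cdot\|_A$. Until the method terminates, the minimizing polynomial has $n$ zeros, all in the convex hull of $\operatorname{sp}BA$.

We call $B$ *delay-free of dimension* $d\ge1$ if

$$(Bu)(t)=b(t)u(t)+\int_0^t f_1(t)f_2(s)u(s)\,ds+(\Phi u)(t).\tag{4}$$

Here $b,f_1,f_2$ are bounded, piecewise continuous matrices of sizes $q\times q$, $q\times d$, $d\times q$, and $\operatorname{rank}\Phi\le d$. By variation of constants, (4) covers the input-output maps of all well-posed linear boundary-value problems for $d$ ordinary differential equations with piecewise continuous coefficients. It also covers finite-rank corrections. We use three further terms.

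- $B$ is *stationary* if $[0,T]$ splits into finitely many intervals, on each of which $b$ is constant and $f_1(t)f_2(s)=M_1e^{(t-s)M}M_2$, with constant matrices and $M$ of size $d\times d$.
- The *degree* of $B$ is the number of distinct eigenvalues of all the matrices $b(t)R$, over the points of continuity of $b$. Since $BA=bR+\text{compact}$, a finite degree is the degree of the algebraic part of $BA$.
- The *exponent* of $B$ is the supremum of those $\gamma$ for which $\sqrt[n]{Q_n}=O(n^{-\gamma})$ for every $u_0\in H$.

THEOREM 1 (lower bounds). *Let the control be scalar and let $B$ be delay-free of dimension $d$.*

*(a) Suppose that $B$ has degree $\nu<J$ and that $F^TNE^jF\ne0$ for $j=1,\dots,\nu$. Then, however large $d$ is, for a dense set of starting points*
$$\limsup_{n\to\infty}\ n^{2\nu+4}\sqrt[n]{Q_n}>0 .$$

*(b) Suppose that the state is also scalar, $EFN\ne0$, and $B$ is stationary, of any degree. Then its exponent is at most $2J(d+2)$.*

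*(c) Suppose that $F^TNEF\ne0$ and $ED^kE=0$ for all $k\ge0$. Then, whatever the degree of $B$, for each $1\le n<J$ some $u_0\neq\hat u$ gives $Q_n\ge c\,d^{-6n}Q_0$. The constant $c>0$ depends only on the data of (1), (2).*

THEOREM 2 (examples). *For arbitrary data of (1), (2) there are $c>0$ and $d_0$ such that, for each $d\ge d_0$, there exist stationary delay-free preconditioners of dimension $d$*

*(a) of degree $1$, with $Q_n\le (c(n+d))^{-6n}Q_0$ for all $u_0$ and all $n\ge1$;*

*(b) of degree $J-1$, with exponent at least $2J+2-o(1)$ as $d\to\infty$;*

*(c) of degree $J$, with $Q_n\le (nd)^{-cnd}Q_0$ for all $u_0$ and all $n\ge J$.*

Thus, for scalar control and under the generic condition $F^TNE^jF\ne0$ for $1\le j<J$, we obtain the following values.

| degree | $1$ | $\nu<J$ | $J-1$ | $J$ |
|---|---|---|---|---|
| supremum of the exponents | $6$ | at most $2\nu+4$ | $2J+2$ | $\infty$ |

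By Theorem 1(b), the linear growth of the exponent with $d$ in Theorem 2(c) is optimal for scalar equations with $EFN\neq0$ and stationary preconditioners.

Theorem 1(c) applies, for example, to $\dot x_1=u$, $\dot x_2(t)=x_1(t-h)$ with integrand $(x_1+x_2)^2+u^2$. There the threshold also appears in the number of steps. The best worst-case value of $Q_n/Q_0$ has exact order $d^{-6n}$ for $n<J$, and falls below $d^{-cd}$ at step $J$.

The proofs use five lemmas. Replacing $u$ by $R^{1/2}u$ preserves all the notions above, so we assume $R=I$. The letters $c,K$ denote positive constants which may change from line to line. We write $X\equiv Y$ if $X-Y$ has finite rank.

Let $\mathcal S_\alpha$ be the class of operators with singular values $s_k=O(k^{-\alpha})$. It is an ideal, and $\mathcal S_\alpha\mathcal S_{\alpha'}\subset\mathcal S_{\alpha+\alpha'}$. For singular values and determinants we refer to [6].

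On an interval of length $\ell$, let $V$ be integration from the left end. It is quasinilpotent, so $\psi(V)$ is defined for every $\psi$ analytic at $0$. Also $V^*\equiv-V$. For $r\ge0$ define a real skew-adjoint operator $V_r$ by

$$V_re^{2\pi\mathrm i k\tau/\ell}=\zeta_ke^{2\pi\mathrm i k\tau/\ell},\qquad \zeta_k=\frac{\ell}{2\pi\mathrm ik}\ \ (|k|>r),\qquad \zeta_k=0\ \ (|k|\le r).$$

If $u$ is orthogonal to the modes $|k|\le r$, then $V^ju-V_r^ju$ is a polynomial of degree less than $j$. Hence, for every polynomial $p$,

$$\operatorname{rank}(p(V)-p(V_r))\le2r+1+\deg p.\tag{5}$$

In particular $s_k(V^\alpha)\asymp k^{-\alpha}$. From $s_k(X+Y)\ge s_{2k-1}(X)-s_k(Y)$ we then get

$$s_k(\psi(V)+Y)\ge ck^{-\alpha}\quad\text{if $\psi$ has a zero of exact order $\alpha\geq1$ at $0$ and } Y\in\mathcal S_{\alpha+1}.\tag{6}$$

We fold the time interval as in the method of steps. Put $h'=T-(J-1)h$, $\Delta_1=(0,h')$ and $\Delta_2=(h',h)$; the latter may be empty. The *sheets* are the intervals $\Delta_1+(i-1)h$ for $1\le i\le J$ and $\Delta_2+(i-1)h$ for $1\le i<J$. They give

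$$H=L^2(\Delta_1;\mathbb R^{Jq})\oplus L^2(\Delta_2;\mathbb R^{(J-1)q}).$$

Block formulas are read on each summand, with $J$ or $J-1$ blocks. Let $S$ be the matrix with ones just below the diagonal and zeros elsewhere. Put $\mathbf D=I\otimes D+S\otimes E$, $\mathbf F=I\otimes F$, $\mathbf N=I\otimes N$, and

$$a(\zeta)=I-\zeta^2\,\mathbf F^T(I+\zeta\mathbf D^T)^{-1}\mathbf N(I-\zeta\mathbf D)^{-1}\mathbf F .\tag{7}$$

Note that $a(-\zeta)^T=a(\zeta)$. Set $A'=a(V)$. Let $B'$ be obtained from (4) by deleting $\Phi$ and starting the integral at the left end of the sheet containing $t$. It acts on each sheet separately, and $\operatorname{rank}(B-B')\le2Jd$.

LEMMA 1. *We have $A\equiv A'$, and for $i\ge j$*

$$a_{ij}(\zeta)-\delta_{ij}I=-\zeta^{2+i-j}F^TNE^{i-j}F+O(\zeta^{3+i-j}).\tag{8}$$

*If $ED^kE=0$ for all $k\ge0$, then $a$ is block tridiagonal.*

Proof. The folded function $\mathbf x=Lu$ satisfies $\dot{\mathbf x}=\mathbf D\mathbf x+\mathbf F\mathbf u$. Its initial values are finitely many bounded linear functionals of $u$. Hence $L\equiv(I-V\mathbf D)^{-1}V\mathbf F$, and $V^*\equiv-V$ gives $A\equiv A'$.

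The matrix $(I-\zeta\mathbf D)^{-1}$ is block lower triangular, with block $(i,j)$ equal to

$$[\zeta(I-\zeta D)^{-1}E]^{i-j}(I-\zeta D)^{-1}.$$

This gives (8). If $ED^kE=0$ for all $k$, these blocks vanish for $i-j\ge2$, which gives the last assertion. Q.E.D.

Slow decay of eigenvalues does not by itself make CGM slow, because the eigenvalues might lie in very tight groups. The next lemma excludes this for finite-rank perturbations of quasinilpotent operators. That such perturbations have restricted spectra is known; Baranov and Yakubovich [7] describe the case of rank one. The choice of $m$ in the proof is the classical device of Pólya peaks.

LEMMA 2. *Let $C$ be compact and selfadjoint, with nonzero eigenvalues $\mu_k$ listed with multiplicity and by decreasing modulus. Suppose that $ck^{-\alpha}\le|\mu_k|\le K/k$, and that $C\equiv W$ with $W$ quasinilpotent. Then there are $\kappa>0$, an integer $m_0$, and infinitely many $n$ such that every real monic polynomial $p$ of degree $n$ satisfies*

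$$\sum_{k\le m_0n}p(\mu_k)^2\ge(\kappa n^{-\alpha})^{2n}.$$

Proof. By scaling we may assume $|\mu_1|\le1$. For a positive integer $j$, let $m=m(j)$ be an index $k$ which maximizes

$$|\mu_k|\min\{(k/j)^{\alpha+1},(k/j)^{3/4}\}.$$

It exists because this expression tends to $0$. Comparison with $k=j$ gives $(m/j)^{\alpha+1}\ge cj^{-\alpha}$, so $m\to\infty$ with $j$. Put $\sigma=|\mu_m|\ge cm^{-\alpha}$. Maximality gives $|\mu_k|\le\sigma(m/k)^{\alpha+1}$ for $k\le m$, and $|\mu_k|\le\sigma(m/k)^{3/4}$ for $k\ge m$. Therefore, with $K$ independent of $m$,

$$\prod_{k\le m}\Big(1+\frac{2|\mu_k|}\sigma\Big)\le e^{Km},\qquad \prod_{k>m}\Big(1+\frac{4\mu_k^2}{\sigma^2}\Big)\le e^{Km}.\tag{9}$$

Write $C^2=W^2+\Psi$, with $\operatorname{rank}\Psi\le\rho$ and $\rho\ge1$. The operator $W^2$ is quasinilpotent and of trace class, so $\det(I-W^2/z^2)=1$ by Lidskii's theorem. Let $\operatorname{Im}z=y\in(0,1]$. Then $\|(z^2-C^2)^{-1}\|\le y^{-2}$, and

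$$1=\det(I-C^2/z^2)\,\det\big(I+(z^2-C^2)^{-1}\Psi\big).$$

The last factor has modulus at most $(1+\|\Psi\|y^{-2})^\rho$. Hence $\prod_k|1-\mu_k^2/z^2|\ge cy^{2\rho}$. For $\omega(z)=\prod_{k\le m}(z-\mu_k)$ and $|z|\ge\sigma/2$, this and (9) give

$$|\omega(z)|\ge\sigma^me^{-Km}y^{2\rho}.\tag{10}$$

The same holds for $|z|<\sigma/2$, since then $|\omega(z)|\ge(\sigma/2)^m$.

Take $m\ge4\rho$ and $n=\lfloor m/(4\rho)\rfloor$. Each $\mu_k$ has multiplicity at most $\rho$, since otherwise $\mu_k^2$ would be an eigenvalue of $W^2$. So $\mu_1,\dots,\mu_m$ take more than $n$ distinct values. Let $p$ minimize $\sum_{k\le m}p(\mu_k)^2$ among monic polynomials of degree $n$. It is the characteristic polynomial of the compression of $\operatorname{diag}(\mu_1,\dots,\mu_m)$ to the $n$-dimensional Krylov subspace generated by $(1,\dots,1)$. Its zeros $z_i$ are therefore real, and can be ordered so that $|z_i|\le|\mu_i|$.

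Put $\eta=\sigma^{-n}\max_{k\le m}|p(\mu_k)|$, and let $0<y\le\sigma$ and $k\le m$. On the segment from $\mu_k$ to $\mu_k-\mathrm iy$, (9) gives

$$|p'|\le\frac n\sigma\prod_{i\le n}(2|\mu_k|+|\mu_i|)\le|\mu_k|^ne^{Km}.$$

Thus $|p(\mu_k-\mathrm iy)|\le|\mu_k|^n(\eta+ye^{Km})$. Multiplying over $k$ and using (9) and (10), we obtain

$$(\sigma^me^{-Km}y^{2\rho})^n\le\prod_{i\le n}|\omega(z_i+\mathrm iy)|=\prod_{k\le m}|p(\mu_k-\mathrm iy)|\le(\sigma^me^{Km})^n(\eta+ye^{Km})^m .$$

Take $m$-th roots and use $2\rho n/m\le\frac12$. For a fixed, sufficiently large $K_1$ we get

$$\eta\ge e^{-K_1m}y^{1/2}-e^{K_1m}y,$$

and also $e^{-4K_1m}\le\sigma$. The choice $y=\frac14e^{-4K_1m}$ gives $\eta\ge\frac14e^{-3K_1m}$. Since $m\le8\rho n$, the lemma follows with $m_0=8\rho$. Q.E.D.

LEMMA 3. *Let the control be scalar and let $B$ be delay-free of finite degree. Let $\chi$ be the monic polynomial whose zeros, all simple, are the values of $b$. If $W=\chi(B'A')$ satisfies $s_k(W)\ge ck^{-\alpha}$, then $\limsup n^{2\alpha}\sqrt[n]{Q_n}>0$ for a dense set of starting points.*

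Proof. In the folded variables, $B'A'$ is multiplication by $b$ plus a Volterra integral operator which has a bounded kernel and belongs to $\mathcal S_1$. Since $\chi(b)=0$, the operator $W$ is also such a Volterra operator, and so it is quasinilpotent. Thus Lemma 2 applies to $C=\chi(BA)\equiv W$ in the norm $\|\cdot\|_A$.

Choose $A$-orthonormal vectors $\phi_k$ with $BA\phi_k=\lambda_k\phi_k$ and $\chi(\lambda_k)=\mu_k$. Consider the starting points for which, with some $\varepsilon>0$,

$$|\langle u_0-\hat u,A\phi_k\rangle|\ge\varepsilon e^{-k}\quad\text{for all }k.$$

They form a dense set, and the method does not terminate from them. Let $P(\lambda)=\prod_{i\le n}(1-\lambda/\xi_i)$ be the minimizer in (3), and put $p(\mu)=\prod_{i\le n}(\mu-\chi(\xi_i))$. Since $\chi$ is Lipschitz on the convex hull of $\operatorname{sp}BA$, we have $|p(\mu_k)|\le K^n|P(\lambda_k)|$. Hence, for infinitely many $n$,

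$$2Q_n\ge\varepsilon^2e^{-2m_0n}\sum_{k\le m_0n}P(\lambda_k)^2\ge\varepsilon^2\big(e^{-m_0}K^{-1}\kappa\, n^{-\alpha}\big)^{2n}.$$

Q.E.D.

Proof of Theorem 1. In (a) and (b) the function $b$ is piecewise constant. Choose an interval $\Delta\subset\Delta_1$ such that $b$ has a constant value $b_i$ on $\Delta+(i-1)h$, for $i=1,\dots,J$. These values are positive, since they lie in the essential spectrum of $B$.

We compress $W$ to $L^2(\Delta;\mathbb R^J)$, which does not increase its singular values. Both $A'$ and $B'$ are causal in the folded time, so compression to an interval respects their products. In (a) and (b), $V$ denotes integration on $\Delta$.

(a) The compression of $B'A'$ is $\operatorname{diag}(b_i)+X$. By (8), $X_{ii}\in\mathcal S_1$ and $X_{ij}\in\mathcal S_{2+|i-j|}$ for $i\ne j$. Moreover, for $i>j$,

$$X_{ij}+b_i\,(F^TNE^{i-j}F)\,V^{2+i-j}\in\mathcal S_{3+i-j}.$$

Since $\nu<J$, two of the numbers $b_1,\dots,b_{\nu+1}$ coincide, say $b_i=b_j$ with $1\le i-j\le\nu$. Expand the entry $(i,j)$ of $\chi(\operatorname{diag}(b_i)+X)$ in powers of $X$. The constant term is zero. The linear term is $\chi'(b_i)X_{ij}$, and $\chi'(b_i)\ne0$.

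Every other term is a multiple of a product of entries of $X$ along a path of at least two steps from $j$ to $i$. A step of length $0$ contributes $1$ to the index of the class $\mathcal S$, and a step of length $l>0$ contributes $l+2$. So all these terms belong to $\mathcal S_{3+i-j}$. By (6), $s_k(W)\ge ck^{-2-\nu}$, and Lemma 3 proves (a).

(b) Shrink $\Delta$ so that each of its translates lies in one interval of stationarity. The compression of $B'$ is then $\beta(V)$, where $\beta=\operatorname{diag}(\beta_i)$ and each $\beta_i$ has the form $b_i+\zeta M_1(I-\zeta M)^{-1}M_2$. Since $B$ is selfadjoint, $\beta_i(V)\equiv\beta_i(V)^*\equiv\beta_i(-V)$. By (6), each $\beta_i$ is even.

Put $s=1/\zeta$ and $w=D^2-s^2$. Then $\beta$ is a real rational function of $w$, and

$$a=I+F^2N\,[(\mathbf D-s)(\mathbf D^T+s)]^{-1},\qquad\det[(\mathbf D-s)(\mathbf D^T+s)]=w^J.\tag{11}$$

We claim that the characteristic polynomial of $\beta a$ is not constant in $\zeta$. Suppose it is, so that its zeros are always $b_1,\dots,b_J$. Let $w>0$ be small. Conjugation by the diagonal matrix with entries $((D-s)/\sqrt w)^i$ leaves $\beta$ unchanged and turns $a$ into

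$$\hat a=I+F^2N(\Gamma\Gamma^T)^{-1}>0,\qquad\Gamma=\sqrt w\,I+ES.$$

The matrix $\beta$ is real and $\beta\hat a$ has positive eigenvalues, so $\beta>0$. Then $\beta^{1/2}\hat a\beta^{1/2}$ has determinant $\prod b_i$ and diagonal entries at most $\max b_i$. Consequently $\det\hat a/\prod_i\hat a_{ii}$ is bounded below by a positive constant as $w\to0$. But $\det\hat a=O(w^{-J})$, while

$$\hat a_{ii}\ge F^2N\,(\Gamma^{-1})_{Ji}^2=F^2NE^{2(J-i)}w^{-(J-i+1)}.$$

So the ratio is $O(w^{J(J-1)/2})$. This contradiction proves the claim.

The coefficients of the characteristic polynomial are, up to sign, sums of principal minors of $\beta a$. By (11) and Jacobi's formula for the minors of an inverse, the principal minors of $a$ have the common denominator $w^J$. Each $\beta_i$ has a denominator of degree at most $d$ in $s$. So the coefficients are rational in $s$, with denominators of degree at most $\alpha=J(d+2)$.

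One coefficient is not constant, and it therefore differs from its value at $\zeta=0$ by at least $c|\zeta|^\alpha$ for small $\zeta$. Hence some eigenvalue of $\beta a$ differs from its limit $b_i$ by at least $c|\zeta|^\alpha$. It follows that $\|\chi(\beta a)\|\ge c|\zeta|^\alpha$, so some entry of $\chi(\beta a)$ vanishes at $0$ to order at most $\alpha$. By (6), $s_k(W)\ge ck^{-\alpha}$, and Lemma 3 proves (b).

(c) We use the chain argument familiar from Remark 1 of [1] and from [8]. Let $H_i$ consist of the functions supported in the first $i$ sheets over $\Delta_1$. Then $B'H_i\subset H_i$, and $A'H_i\subset H_{i+1}$ for $i<J$ by Lemma 1. For $g_0\in H_1$ put $y_j=(B'A')^jB'g_0\in H_{j+1}$. Impose the conditions

$$(B-B')g_0=0,\qquad (A-A')y_j=0,\qquad(B-B')A'y_j=0\qquad(0\le j<n-1).$$

They define a subspace of $H_1$ of codimension at most $Kd$, where the integer $K$ depends only on the data. For $g_0$ in this subspace, start from $u_0=\hat u+A^{-1}g_0$. Then $(BA)^jBg_0=y_j$ for $j<n$, so $u_n-u_0\in H_n$ by (3). On sheet $n+1$ the error is thus still $Xg_0$, where $X$ is the block $(n+1,1)$ of $A^{-1}$ over $\Delta_1$.

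We have $X\equiv(a^{-1})_{n+1,1}(V)$. Since $a$ is tridiagonal, (8) and the Neumann series give

$$(a^{-1})_{n+1,1}=(F^TNEF)^n\zeta^{3n}+O(\zeta^{3n+1}).$$

By (6), $s_k(X)\ge ck^{-3n}$, with $c$ independent of $B$. By the minimax principle, our subspace contains a unit vector $g_0$ with $\|Xg_0\|\ge s_{Kd+1}(X)\ge cd^{-3n}$. As $A\ge I$, we have $2Q_n\ge\|Xg_0\|^2$ and $2Q_0\le1$. Q.E.D.

We turn to the examples, where $q$ is arbitrary. The next lemma is a local block version of the multiplicative inverse eigenvalue problem [9]. The idea of a block diagonal preconditioner which aims at a few eigenvalues, rather than one, is known from saddle-point systems [10].

Fix positive numbers $\theta_1,\dots,\theta_J$ and put $\Theta=\operatorname{diag}(\theta_iI)$, omitting $\theta_J$ over $\Delta_2$.

LEMMA 4. *There is a block diagonal matrix $\beta(\zeta)$, analytic at $0$ with real Taylor coefficients, such that $\beta(0)=\Theta$, $\beta(-\zeta)^T=\beta(\zeta)$, and $\beta a$ is similar to $\Theta+Y$. Here $Y_{ij}=O(\zeta^{2+|i-j|})$, and $Y_{ij}=0$ unless $i\ne j$ and $\theta_i=\theta_j$.*

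Proof. Split a block matrix as $X=X_0+Y+Z$. The part $X_0$ holds the diagonal blocks, $Y$ holds the other blocks with $\theta_i=\theta_j$, and $Z$ holds the rest. Put $G=\Theta^{1/2}+X_0$ and consider the equation

$$G\,a(\zeta)\,G=e^Z(\Theta+Y)e^{-Z}.\tag{12}$$

It has the form $\mathcal LX=\mathcal N(X,a-I)$. The linear map $\mathcal L$ multiplies the three kinds of blocks by $2\sqrt{\theta_i}$, $-1$ and $\theta_i-\theta_j$ respectively, so it is invertible. Every term of the series $\mathcal N$ contains either $a-I$ or at least two factors from $X_0,Y,Z$. Its remaining factors are powers of $\Theta^{1/2}$. The implicit function theorem gives a unique analytic solution with $X(0)=0$.

The iteration $X\mapsto\mathcal L^{-1}\mathcal N(X,a-I)$, started at $0$, determines at least one more Taylor coefficient of this solution at each step. The matrix $a-I$ has real coefficients and blocks of order $O(\zeta^{2+|i-j|})$. These properties are preserved by sums, products and deletion of blocks. So they hold for every iterate, and hence for the solution.

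Transpose (12) and replace $\zeta$ by $-\zeta$. This shows that $G(-\zeta)^T$, $Y(-\zeta)^T$, $-Z(-\zeta)^T$ also solve it. By uniqueness $G(-\zeta)^T=G(\zeta)$. Take $\beta=G^2$; then $\beta a=G(GaG)G^{-1}$. Q.E.D.

For a value $\theta$ which occurs more than once, let $\delta(\theta)$ be the least $|i-j|>0$ with $\theta_i=\theta_j=\theta$.

LEMMA 5. *For every sufficiently large $r$ there is a stationary delay-free preconditioner $B$ of dimension at most $Kr$, with $b=\theta_iI$ on the $i$-th sheets, which has the following property. The spectrum of $BA$ consists of the $\theta_i$ and of sets $\Lambda_k$, $k>r$, of at most $2Jq$ points each. Every $\lambda\in\Lambda_k$ satisfies, for some $\theta\in\{\theta_1,\dots,\theta_J\}$,*

$$|\lambda-\theta|\le(K/k)^r+Kk^{-2-\delta(\theta)}.\tag{13}$$

*The last term is absent if $\theta$ occurs only once. The constant $K$ does not depend on $r$.*

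Proof. Let $\beta^{(r)}$ be the Taylor polynomial of $\beta$ of degree $r-1$. On a fixed small disc, $\|\beta-\beta^{(r)}\|\le(K|\zeta|)^r$. Put

$$\tilde A=a(V_r),\qquad\tilde B=\beta^{(r)}(V_r).$$

Both $a$ and $\beta^{(r)}$ are Hermitian on the imaginary axis, and $\|V_r\|\le h/(2\pi r)$. So for large $r$ the operators $\tilde A$ and $\tilde B$ are real, selfadjoint, positive and invertible.

On the Fourier modes $|k|\le r$ the product $\tilde B\tilde A$ equals $\Theta$. On the other modes it equals $\beta^{(r)}(\zeta_k)a(\zeta_k)$, and the modes $\pm k$ give the same eigenvalues. Let $\Lambda_k$ collect these eigenvalues over $\Delta_1$ and $\Delta_2$.

The matrix $\Theta+Y$ of Lemma 4 is a direct sum over the distinct values $\theta$. Each summand is $\theta I+O(\zeta^{2+\delta(\theta)})$, and is exactly $\theta I$ if $\theta$ occurs once. Weyl's inequality for the Hermitian matrices $a^{1/2}\beta a^{1/2}$ and $a^{1/2}\beta^{(r)}a^{1/2}$ now gives (13).

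It remains to pass from $\tilde A$ to $A$. By (5), (7) and Lemma 1, $\operatorname{rank}(A-\tilde A)\le Kr$. Define

$$U=\tilde A^{-1/2}\big(\tilde A^{-1/2}A\tilde A^{-1/2}\big)^{1/2}\tilde A^{1/2},\qquad B=U^{-1}\tilde B\,(U^*)^{-1}.$$

Then $U^*\tilde AU=A$ and $\operatorname{rank}(U-I)\le Kr$. The operator $B$ is a preconditioner, and $BA=U^{-1}\tilde B\tilde AU$ has the required spectrum.

By (5), $\operatorname{rank}(B-\beta^{(r)}(V))\le Kr$. On each sheet, $\beta^{(r)}(V)$ is $\theta_iI$ plus a Volterra convolution with a polynomial kernel of degree less than $r$. Such a kernel is $M_1e^{(t-s)M}M_2$ with $M$ nilpotent of size $qr$. Using separate states for the at most $2J-1$ sheets puts $B$ in the stationary form (4), with dimension at most $Kr$. Q.E.D.

Proof of Theorem 2. We apply Lemma 5 with $r=\lfloor d/K\rfloor$.

(a) and (c). For (a), take all $\theta_i=1$ and put $\nu=1$, $\alpha=3$. For (c), take $\theta_i=i$ and put $\nu=J$, $\alpha=r$. Let $\chi(\lambda)=\prod_{i\le\nu}(1-\lambda/i)$, and list its values on $\Lambda_{r+1},\Lambda_{r+2},\dots$ as $\mu_1,\mu_2,\dots$. By (13), for large $r$,

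$$|\mu_j|\le\varepsilon_j=\Big(\frac K{r+j}\Big)^\alpha\le\frac12 .$$

Put $l=\lfloor n/\nu\rfloor\ge1$, and use in (3) the polynomial

$$P=\prod_{j\le l}\frac{\chi-\mu_j}{1-\mu_j}.$$

At each point of $\operatorname{sp}BA$, either $P=0$ or $|\chi|\le\varepsilon_l$. In both cases $|P|\le\prod_{j\le l}4\varepsilon_j$. Since $r+j\ge j(r+l)/l$ for $j\le l$, and $l!\ge(l/e)^l$, we obtain

$$Q_n\le\Big(\frac K{r+l}\Big)^{2\alpha l}Q_0 .$$

This proves (a). In case (c) we have $(r+l)^2\ge rl\ge c_1nd$ for some $c_1>0$. For large $d$ it follows that

$$Q_n\le\Big(\frac{K^2}{c_1nd}\Big)^{c_1nd}Q_0\le(nd)^{-c_1nd/2}Q_0 .$$

(b) For $J=2$ this follows from (a). For $J\ge3$ take $\theta_i=i$ for $i<J$, $\theta_J=1$, and $r\ge J+1$. Constants may now depend on $r$. By (13), the spectrum consists of the points $\theta=1,\dots,J-1$ and of sequences $\lambda_{\theta,j}$ with

$$|\lambda_{\theta,j}-\theta|\le Kj^{-\alpha_\theta},\qquad\alpha_1=J+1,\qquad\alpha_\theta=r\ \ (\theta>1).$$

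A finite sequence is continued by the value $\theta$. Define $\gamma$ by $1/\gamma=\sum_\theta1/\alpha_\theta$, and put $n_\theta=\lfloor n\gamma/\alpha_\theta\rfloor$. The polynomial

$$P(\lambda)=\prod_\theta\prod_{j\le n_\theta}\Big(1-\frac\lambda{\lambda_{\theta,j}}\Big)$$

has degree at most $n$. At $\theta$ and on its sequence, $|P|\le K^n(n_\theta!)^{-\alpha_\theta}\le(Kn^{-\gamma})^n$. So the exponent is at least $2\gamma$, which tends to $2J+2$ as $r\to\infty$. Q.E.D.

**Remark 1.** The mechanism is already visible for $J=2$ in the model matrix

$$a=\begin{pmatrix}1&w\\ \bar w&1\end{pmatrix},\qquad w\ne0\ \text{ small}.$$

No positive diagonal preconditioner gives it a double eigenvalue. However, the diagonal entries determined by $\beta_1+\beta_2=3$ and $\beta_1\beta_2(1-|w|^2)=2$ give it exactly the eigenvalues $1$ and $2$. A delay-free preconditioner cannot cancel the coupling between the sheets, but with $J$ distinct eigenvalues it can cancel the effect of that coupling on the spectrum.

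**Remark 2.** The theorems count iterations in exact arithmetic, and their constants depend on $J$. The preconditioners of Theorem 2 are designed using $E$ and $h$, and we make no claim about the cost of constructing them. We have not determined the supremum of the exponents for the intermediate degrees $1<\nu<J-1$.
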